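\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tT}{\widetilde{\mathcal{T}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PGL}{\mathrm{PGL}_d(\mathbb{C})}

\begin{document}
\title{Blind Inverse Filter: Learning a Bayesian Attacker's Sensor, Policy and Beliefs from Its Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In inverse cognition, a defender uses its own states and an attacker's actions to estimate what the attacker believes. The optimal inverse filter depends on the attacker's sensor and policy, and a real attacker discloses neither. We show that neither is needed when the attacker runs a hidden Markov model filter. For every positive full-rank sensor with at least two outputs, almost every transition matrix and every non-constant analytic policy, the law of the states and actions determines the sensor, the policy and the optimal inverse filter. One noisy bit of action per step is enough. We then construct a blind inverse filter from a single unlabelled trajectory of length $n$. Although the policy is an unknown function, this filter is within $n^{-1/2}$ of the optimal one up to a power of $\log n$, uniformly over all inputs and all times after a transient. The exponent $1/2$ is optimal. The sensor remains identifiable when the attacker's forward filter has unknown and wrong parameters. Identifiability fails for policies that are only infinitely differentiable.
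\end{abstract}

\section{Introduction}
A cognitive radar tracks a target with a Bayesian filter and chooses its waveforms according to the resulting belief. In \textit{inverse cognition} \cite{kr}, the target, or `defender', observes these choices and estimates the belief of the radar, or `attacker'. The conditional law of this belief given the defender's states and the observed actions is the \textit{optimal inverse filter}. Singh, Chattopadhyay and Mishra \cite{ipf} approximate it by an inverse particle filter (I-PF) and prove convergence when the defender has a complete model of the attacker. For an unknown attacker, they propose a differentiable I-PF that learns the model, possibly without labels.

This proposal raises a question that no training method can avoid: do the defender's data determine the attacker's beliefs at all? Two unknown noisy channels are connected in series. The sensor turns states into hidden observations, and the policy turns hidden beliefs into actions. An erratic attacker may have a poor sensor, or it may have a good one and randomize its actions. In a memoryless system these explanations cannot be told apart, although they assign different beliefs to the attacker. In this paper, we prove that the memory of the Bayesian recursion separates them, and that it does so at an almost parametric rate.

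\subsection{Prior Art}
Krishnamurthy and Rangaswamy \cite{kr} derived the optimal inverse filter and a particle approximation. They also studied maximum likelihood estimation of the sensor when the policy is known. Mattila et al.\ \cite{mattila} proved that the parameters of a hidden Markov model (HMM) filter are identifiable when its \textit{posteriors} are observed. They used the positivity and rank conditions that we adopt. Their Problem~3 asks for the sensor given only states and actions, and allows the forward filter to be mismatched. Kernel-based and differentiable inverse filters for unknown models appear in \cite{ipf,thesis}. To our knowledge, none of these works shows that an attacker is identifiable when both its sensor and its policy are unknown.

General results on latent variables do not settle the question. Rank and tensor methods \cite{amr,hkz,zhang} require finitely many latent states, whereas the belief takes infinitely many values, often forming a Cantor set \cite{blackwell}. The nonparametric method of Hu and Shum \cite{hushum} assumes that operators built from a few time steps are injective. With finitely many states and actions, these operators have finite rank, so they cannot be injective on the laws of the belief. Here the required injectivity emerges only over unbounded time, and we prove it.

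\subsection{Our Contributions}
Our main contributions are as follows.\\
\textbf{1) Blind identifiability.} The law of states and actions determines the size of the attacker's observation alphabet, its sensor and its policy (Theorem~\ref{thm:id}). The policy may be any non-constant analytic function of the belief. It need not be optimal, parametric, monotone or one-to-one.\\
\textbf{2) Blind inverse filter.} From one trajectory, without labels or tuning parameters, we recover the sensor, the policy and the optimal inverse filter with error $(\log n)^C/\sqrt n$ (Theorem~\ref{thm:rate}). A lower bound shows that only the logarithmic factor can be improved (Proposition~\ref{prop:lower}).\\
\textbf{3) Unknown forward filter.} The sensor is identifiable even if the attacker filters with private and incorrect matrices (Corollary~\ref{cor:mis}). Thus, under our assumptions, Problem~3 of \cite{mattila} has a unique solution with no knowledge of the policy.

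Section~\ref{sec:model} describes the model and Section~\ref{sec:bif} the blind inverse filter. Section~\ref{sec:main} states the guarantees. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:sum} concludes. The proofs are in the appendices.

Throughout, $\Delta$ is the closed simplex of probability row vectors in $\mathbb{R}^d$, $d\ge2$, and $\one$ is a column of ones. For a matrix or vector, $|\cdot|$ is the largest absolute entry. We write $\mu u$ for the integral of $u$ against $\mu$. In a product of operators, a function stands for multiplication by that function. The Wasserstein distance for the $l_1$ metric on $\Delta$ is $W_1$. Positive constants $c,C$ may change from line to line.

\section{Optimal Inverse Filter}\label{sec:model}
\subsection{System model}
The defender's state $x_k\in\{1,\dots,d\}$ is a Markov chain with a transition matrix $P$ known to both agents. The attacker observes $y_k\in\mathcal Y=\{1,\dots,m\}$. The observations are conditionally independent given the states, with $\PP(y_k=y\mid x_k=x)=B_{xy}$. The attacker updates its belief $z_k\in\Delta$ by the forward filter
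\begin{equation}
z_k=T_{y_k}z_{k-1},\qquad T_yz=\frac{zM_y}{zM_y\one},\qquad M_y=PD_y,\qquad D_y=\mathrm{diag}(B_{1y},\dots,B_{dy}).
\end{equation}
It then draws an action $a_k$ from a finite set $\mathcal A$, choosing $a$ with probability $\beta_a(z_k)$. The \textit{policy} $\beta$ includes any noise in the defender's view of the action. The defender sees only $(x_k,a_k)$. It does not know $z_0$, $m$, or the \textit{attacker} $\theta=(B,\beta)$.

For a word $w=y_1\cdots y_k$, put $M_w=M_{y_1}\cdots M_{y_k}$ and $T_w=T_{y_k}\circ\cdots\circ T_{y_1}$. When $P$ and $B$ are positive, these maps contract (Appendix~\ref{app:id}). Each left-infinite word $\omega$ then determines a belief $z(\omega)$. The compact set $\Lambda$ of all $z(\omega)$ is the support of the stationary belief.

\subsection{Optimal inverse filter}
Define $\T_wu=u\circ T_w$, so that $\T_w=\T_{y_1}\cdots\T_{y_k}$, and let $\K_x=\sum_yB_{xy}\T_y$. The optimal inverse filter $\pi_k$ is the law of $z_k$ given $(x_{0:k},a_{1:k})$. It satisfies \cite{kr,ipf}
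\begin{equation}\label{eq:filter}
\pi_ku=\frac{\pi_{k-1}\K_{x_k}\beta_{a_k}u}{\pi_{k-1}\K_{x_k}\beta_{a_k}1}.
\end{equation}
We call $R=(x_{0:k},a_{1:k})$ a \textit{record} of length $k$. Let $\mu_x$ be the stationary law of $z_0$ given $x_0=x$. The stationary probability of $R$ is
\begin{equation}\label{eq:record}
\PP_\theta(R)=\PP(x_{0:k})\;\mu_{x_0}\K_{x_1}\beta_{a_1}\cdots\K_{x_k}\beta_{a_k}1 .
\end{equation}

\section{Blind Inverse Filter}\label{sec:bif}
\subsection{Formulation}
We fit an attacker to the frequencies of short records. For an integer $J\ge1$, let $\Theta_J$ be the set of attackers $(B',\beta')$, with any number $m'\le d$ of sensor outputs, that satisfy two conditions. First, the entries and the smallest singular value of $B'$ are at least $1/J$. Second, each $\beta'_a$ extends holomorphically, with modulus at most $J$, to the open $1/J$-neighborhood of $\Delta$ in its complex affine hull. These sets increase with $J$. By Montel's theorem, each is compact for convergence of sensors and uniform convergence of policies on $\Delta$.

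\subsection{Recursions}
Given a trajectory $(x_{0:n},a_{1:n})$, set $k_n=\lfloor\sqrt{\log n}\rfloor$ and $\varepsilon_n=(\log n)^2/\sqrt n$.\\
\textit{1) Counting:} For each record $R$ of length $k\le k_n$, compute the fraction $\widehat\PP(R)$ of indices $0\le i\le n-k$ with $(x_{i:i+k},a_{i+1:i+k})=R$.\\
\textit{2) Fitting:} Find the least $J$ for which some $\hat\theta\in\Theta_J$ satisfies $|\PP_{\hat\theta}(R)-\widehat\PP(R)|\le\varepsilon_n$ for all these records. Take any such $\hat\theta=(\hat B,\hat\beta)$. If there is no such $J$, take any attacker.\\
\textit{3) Filtering:} Run \eqref{eq:filter} with $\hat\theta$ in place of $\theta$, from any initial law. Denote the output by $\hat\pi_k$.

\begin{remark}[Computation]
Step 3 is a known-model problem, so the I-PF \cite{ipf} applies to it. By \eqref{eq:forget} below, it also suffices to run it on the last $O(\log n)$ inputs. Step 2 is non-convex, and we do not claim an efficient algorithm for it.
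\end{remark}

\section{Identifiability and Convergence Guarantees}\label{sec:main}
We use the following conditions.\\
\textbf{A1.} The matrices $P$ and $B$ have positive entries and full column rank. Each $\beta_a$ is real analytic on a neighborhood of $\Delta$ in its affine hull.\\
\textbf{A2.} Some $\beta_a$ is not constant.\\
\textbf{A3.} No nonzero homogeneous polynomial in the entries of a $d\times d$ matrix vanishes at all the products $M_w$.

The matrix conditions in \textbf{A1} are Assumptions 1 and 2 of \cite{mattila}. Every attacker satisfying \textbf{A1} lies in some $\Theta_J$. Condition \textbf{A2} says that the attacker uses its belief. Condition \textbf{A3} does not involve the policy, and the defender can ensure it by drawing $P$ at random.

\begin{proposition}\label{prop:generic}
Let $B$ be positive, of full column rank, with $m\ge2$. Then \textbf{A3} holds for Lebesgue-almost every stochastic $P$. If $d=2$, it holds for every positive invertible stochastic $P$.
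\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

\begin{theorem}[Blind identifiability]\label{thm:id}
Let $\theta=(B,\beta)$ satisfy \textbf{A1}--\textbf{A3}. Let $\theta'=(B',\beta')$ have $m'$ sensor outputs and satisfy \textbf{A1}. If $\PP_{\theta'}(R)=\PP_\theta(R)$ for all records, then $m'=m$, $B'=B$ up to a permutation of columns, and $\beta'=\beta$ on $\Delta$. In particular, the two attackers have the same optimal inverse filter.
\end{theorem}
\begin{proof}See Appendix~\ref{app:id}.\end{proof}

\begin{corollary}[Mismatched forward filters]\label{cor:mis}
In Theorem~\ref{thm:id}, let each attacker build its matrices $M_y$ from private stochastic matrices, positive and of full column rank, in place of $P$ and its true sensor. Impose \textbf{A3} on the products that the first attacker uses. Then, up to relabeling the outputs, $B'=B$ and the stationary laws of $(x_k,y_k,a_k)_k$ coincide.
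\end{corollary}
\begin{proof}
Claims~\ref{cl:range}--\ref{cl:bij} of Appendix~\ref{app:id} never use that the matrices inside $T_y$ and $T'_s$ are the true ones. They give $B'=B$. Then \eqref{eq:behav} gives $\beta'(z'(\omega))=\beta(z(\omega))$ for all $\omega$.
\end{proof}

\begin{theorem}[Convergence of the blind inverse filter]\label{thm:rate}
Let $\theta$ satisfy \textbf{A1}--\textbf{A3}, with every $\beta_a$ positive on the interior of $\Delta$. There are $C$, $n_0$ and $r<1$, depending only on $P$ and $\theta$, such that for $n\ge n_0$ the following hold with probability at least $1-n^{-2}$.\\
\textit{1)} The sensor $\hat B$ has $m$ outputs and, after relabeling them,
\begin{equation}
|\hat B-B|+\sup_\Lambda|\hat\beta-\beta|\le\frac{(\log n)^C}{\sqrt n}.
\end{equation}
\textit{2)} Simultaneously for all $k\ge1$, all input records of length $k$ and all initial laws of the two filters,
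\begin{equation}\label{eq:main}
W_1(\hat\pi_k,\pi_k)\le\frac{(\log n)^C}{\sqrt n}+Cr^k .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

Since \eqref{eq:main} covers all inputs, it covers the training trajectory itself. The Borel--Cantelli lemma gives the following.
\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:rate}, let the defender refit at each time $n$ and filter the data seen so far. Almost surely, $W_1(\hat\pi_n,\pi_n)\le(\log n)^C/\sqrt n$ for all large $n$.
\end{corollary}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\theta$ be as in Theorem~\ref{thm:rate}. There are $c>0$ and, for large $n$, attackers $\theta_n\to\theta$ satisfying the same hypotheses, with the following property. For every $k\ge1$, any filter learned from $n$ steps has, under $\theta$ or under $\theta_n$, probability at least $1/4$ of a $W_1$-error of at least $c/\sqrt n$ on some input of length $k$.
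\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

\begin{remark}[Continuous actions]
Theorem~\ref{thm:id} holds on any action space if the probability of each measurable set of actions is analytic in the belief. To see this, apply it to the partition generated by an arbitrary set and one set of non-constant probability. This covers $a_k=g(z_k)+\epsilon_k$ with an unknown non-constant analytic $g$ and Gaussian noise of unknown nonsingular covariance.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Identifiable attackers}
The theorems cover all non-constant softmax policies $\beta_a(z)\propto\exp(zu_a)$ with unknown utility vectors $u_a$, probability matching $\beta_a(z)=z_a$, and non-constant softmax outputs of networks with analytic activations. For $d=2$, they also cover an attacker that reveals only its uncertainty, raising an alarm with probability $z_1z_2$.

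\subsection{Attackers that can hide}
\textit{Smooth policies.} Let $d=m=2$, and take an invertible $P$ so close to a positive rank-one matrix that $T_1\Delta$ and $T_2\Delta$ are disjoint. Put $h=(1/3,2/3)^T$. Choose a binary $C^\infty$ policy with $\beta_1=h_y$ near $T_y\Delta$. Given the states, the actions are independent and $\PP(a_k=1\mid x_k=x)=(Bh)_x$. Every $B'$ near $B$ gives the same law when $h$ is replaced by $B'^{-1}Bh$. Hence analyticity cannot be weakened to smoothness.

\textit{No memory.} If $P$ has rank one, each $T_y\Delta$ is a point. The same construction then works with softmax policies.

\textit{Failure of \textbf{A3}.} Let $P=P_1\otimes P_2$ and $B=B_1\otimes B_2$, and let the policy depend only on the first marginal of the belief. Then the record probabilities do not depend on $B_2$.

\section{Summary}\label{sec:sum}
A Bayesian attacker that acts analytically on its belief reveals its sensor and its policy. The defender can therefore learn the optimal inverse filter without labels at the parametric rate, up to logarithms. Our constants come from compactness arguments and are not explicit. Sensors with more outputs than states, continuous state spaces and efficient fitting are not treated here.

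\appendices
\section{Proof of Theorem~\ref{thm:id}}\label{app:id}
We first show that the likelihoods of future actions span a dense space of functions of the belief. We then show that a second attacker with the same law can differ from the first only by a signed mixing of sensor outputs, and finally that this mixing is a permutation. Throughout, $g$ denotes a fixed non-constant $\beta_a$ and $g'$ the corresponding $\beta'_a$.

\subsection{Preliminaries to the proof}
\noindent\textbf{Coordinates.} Identify the interior of $\Delta$ with $V=\mathbb{R}^d/\mathbb{R}\one$ by $\lambda=\log z$. Give $V$ and its complexification $V_\C$ the norm $\|\lambda\|=\max_{i,j}|\lambda_i-\lambda_j|$. Then
\begin{equation}
T_y\lambda=f(\lambda)+b_y,\qquad f(\lambda)=\log(e^\lambda P),\qquad b_y=(\log B_{xy})_x .
\end{equation}
The $b_y$ are distinct in $V$, since $B$ has full rank. The map $f$ is a diffeomorphism onto a bounded open set. Its Jacobian is the stochastic matrix with $(j,i)$ entry $z_iP_{ij}/(zP)_j\ge P_{\min}z_i$, where $P_{\min}=\min_{i,j}P_{ij}$. Hence $\|Df\|\le1-P_{\min}$ at real points.

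Fix $\varrho\in(1-P_{\min},1)$ and a closed ball $S\subset V$ that contains every $T_y\Delta$. Let $U$ and $U_0$ be the open neighborhoods of $S$ in $V_\C$ of radii $r_0$ and $(1+\varrho)r_0/2$. For small $r_0$, each $T_y$ is biholomorphic near $\overline U$ and $\varrho$-Lipschitz on $\overline U$. Thus $T_y\overline U\subset U_0$.

Let $p\in\Lambda$ be the fixed point of $T_1$, and let $\mathbf r$ be the right Perron vector of $M_1$. In the chart $\zeta=z/(z\mathbf r)-p/(p\mathbf r)$, the map $T_1$ is an invertible linear map $A$ of spectral radius less than one. For small $r_0$, this chart is biholomorphic near $\overline U$.

Let $\HH$ be the Banach algebra of uniform limits on $U$ of polynomials in $\zeta$. By the Oka--Weil theorem, a function holomorphic near a compact real set is a uniform limit of polynomials on some complex neighborhood of that set. We take $r_0$ so small that $\HH$ contains the $\beta_a$ and the coordinates of $\lambda$ and of $\zeta\circ T_y$. Then $\T_y$ maps $\HH$ into itself, and it is compact by Montel's theorem.

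\noindent\textbf{Polynomial components.} We repeatedly use the following standard fact. For finitely many distinct nonzero $\gamma\in\C$ and polynomials $q_\gamma$,
\begin{equation}\label{eq:ep}
\textstyle\sum_\gamma\gamma^kq_\gamma(k)=o(c^k)\quad\Longrightarrow\quad q_\gamma=0\ \text{ whenever }|\gamma|\ge c .
\end{equation}
Let $A$ be any invertible linear map of $\C^N$ with spectral radius less than one. The operator $Q\mapsto Q\circ A$ preserves the homogeneous polynomials of degree $j$, and its eigenvalues on them tend to zero as $j\to\infty$. Its generalized eigenspace $\mathcal P_\alpha$ in the space of polynomials is therefore finite-dimensional for each eigenvalue $\alpha$. For a holomorphic germ $F$ at $0$, let $F_\alpha$ be the $\mathcal P_\alpha$-component of any sufficiently long Taylor polynomial of $F$. If all $F_\alpha$ vanish, then $F=0$.

\begin{lemma}\label{lem:comp}
Let $O\subset\C^N$ be bounded. Let $\ell$ be a linear functional, bounded in the supremum norm, on a space of functions on $O$ that contains the polynomials. If $\ell(F\circ A^k)$ is defined and zero for all large $k$, then $\ell F_\alpha=0$ for all $\alpha$.
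\end{lemma}
\begin{proof}
Fix $\alpha$. Take a Taylor polynomial $Q$ so long that $Q_\alpha=F_\alpha$ and $\sup_O|(F-Q)\circ A^k|=o(|\alpha|^k)$. We have $\ell(Q\circ A^k)=\sum_\gamma\gamma^kq_\gamma(k)$ with $q_\gamma(0)=\ell Q_\gamma$. This sum is $o(|\alpha|^k)$, so \eqref{eq:ep} applies.
\end{proof}

The next lemma is related to the rigidity of self-affine sets in analytic curves \cite{fk}.
\begin{lemma}\label{lem:uniq}
(a) A holomorphic germ at $p$ that vanishes on $\Lambda$ near $p$ is zero.\\
(b) For each $\lambda\in S$, the differentials at $\lambda$ of the functions $g\circ T_w$, with $w$ nonempty, span the dual of $V_\C$.
\end{lemma}
\begin{proof}
(a) Let $F$ be the germ, written in the chart $\zeta$. For each $w$, the points $T_1^kT_wp$ lie in $\Lambda$ and tend to $p$. Lemma~\ref{lem:comp} for a point evaluation gives $F_\alpha(\zeta(pM_w))=0$. After clearing denominators, this is a homogeneous polynomial equation in $M_w$. By \textbf{A3} it holds for every matrix, so $F_\alpha=0$.

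(b) Otherwise some $v\ne0$ is annihilated by all these differentials. Apply the argument of (a) to the germ $F(\zeta,v)=dg(\zeta)v$, the linear map $A\oplus A$ and the points $(T_w\lambda,DT_w(\lambda)v)$. The group $\PGL$ acts transitively on the nonzero tangent vectors of projective space. So all $F_\alpha$ vanish and $dg=0$, contrary to \textbf{A2}.
\end{proof}

Let $\W\subset\HH$ be the span of $1$ and all functions
\begin{equation}\label{eq:basic}
\T_{y_1}\beta_{a_1}\cdots\T_{y_k}\beta_{a_k}1=\prod_{j=1}^k\beta_{a_j}\circ T_{y_1\cdots y_j}.
\end{equation}
It is invariant under each $\T_y\beta_a$. Since $\sum_a\beta_a=1$, it is also invariant under each $\T_y$.

\begin{lemma}\label{lem:dense}
$\W$ is dense in $\HH$.
\end{lemma}
\begin{proof}
Suppose that a nonzero $\ell\in\HH^*$ annihilates $\W$. It is nonzero on some $\mathcal P_\alpha$. For $u\in\W$ we have $\ell\T_1^ku=0$, so $\ell u_\alpha=0$ by Lemma~\ref{lem:comp}. Thus $u\mapsto\ell u_\alpha$ is a nonzero finite combination of derivatives at $p$ that annihilates $\W$.

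Among all such combinations at points of $S$, choose one of least order $j$. Call it $\ell_0$, and let $\lambda$ be its base point. Since $1\in\W$, we have $j\ge1$. The principal symbol $Q$ of $\ell_0$ is a nonzero homogeneous polynomial of degree $j$ on the dual of $V_\C$. By Lemma~\ref{lem:uniq}(b), there is a nonempty $w$ such that the derivative of $Q$ in the direction $d(g\circ T_w)(\lambda)$ is not the zero polynomial. By Leibniz's rule and the invertibility of $DT_w(\lambda)$, the functional
\[
u\mapsto\ell_0\T_w\big((g-g(T_w\lambda))u\big)
\]
is a nonzero combination of derivatives at $T_w\lambda$ of order $j-1$. It annihilates $\W$, which contradicts minimality.
\end{proof}

\subsection{Proof of the theorem}
Primes denote the objects of $\theta'$. We use \eqref{eq:record} with $x_0=1$ and write $\mu=\mu_1$. Summing over an action replaces the corresponding factor $\beta_a$ by $1$. Let $B^+$ be a left inverse of $B$, so that $\T_y=\sum_xB^+_{yx}\K_x$.

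\begin{claim}\label{cl:range}
$B=B'\Gamma$ for a real $m'\times m$ matrix $\Gamma$ of rank $m$ with $\Gamma\one=\one$.
\end{claim}
\begin{proof}
Let $\xi$ be a row vector with $\xi B'=0$, so that $\sum_x\xi_x\K'_x=0$. Take this combination in one time slot of \eqref{eq:record}, and rows of $B^+$ in the other slots. This gives $\mu\T_1^j\sum_y(\xi B)_y\T_yu=0$ for all $j$ and all $u\in\W$. Letting $j\to\infty$ yields $\sum_y(\xi B)_yu(T_yp)=0$. The points $T_yp$ are distinct, so Lemma~\ref{lem:dense} gives $\xi B=0$. Hence $B=B'\Gamma$, and $\Gamma$ has rank $m$. Finally $B'\Gamma\one=\one=B'\one$, and $B'$ is injective.
\end{proof}

For $s\in\mathcal Y'$ put $\tT_s=\sum_y\Gamma_{sy}\T_y$. These operators have the same span as the $\T_y$, and $\K_x=\sum_sB'_{xs}\tT_s$. Applying a left inverse of $B'$ in each slot of \eqref{eq:record} gives
\begin{equation}\label{eq:match}
\mu\,\tT_{s_1}\beta_{a_1}\cdots\tT_{s_k}\beta_{a_k}1=\mu'\,\T'_{s_1}\beta'_{a_1}\cdots\T'_{s_k}\beta'_{a_k}1 .
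\end{equation}
For $v=s_1\cdots s_k$, write $\tT_v=\tT_{s_1}\cdots\tT_{s_k}$.

\begin{claim}\label{cl:ell}
There is $\ell\in\HH^*$ with $\ell1=1$ such that $\ell\tT_v(gu)=g'(T'_vp')\,\ell\tT_vu$ for all nonempty $v$ and all $u\in\HH$.
\end{claim}
\begin{proof}
Let $u=\tT_{s_1}\beta_{a_1}\cdots\tT_{s_k}\beta_{a_k}1$. By \eqref{eq:match}, $\mu\tT_1^ju$ tends to $\prod_i\beta'_{a_i}(T'_{s_1\cdots s_i}p')$ as $j\to\infty$. The operator $\tT_1$ is compact. Hence $\mu\tT_1^ju=\sum_{|\gamma|\ge1}\gamma^jq_\gamma(j)+o(1)$, where the sum is finite, $q_\gamma(0)=\mu\Pi_\gamma u$, and $\Pi_\gamma$ is the Riesz projection for the eigenvalue $\gamma$. By \eqref{eq:ep}, the limit must equal $\mu\Pi_1u$. So $\ell=\mu\Pi_1$ satisfies $\ell1=1$ and
\[
\ell\,\tT_{s_1}\beta_{a_1}\cdots\tT_{s_k}\beta_{a_k}1=\prod_{i=1}^k\beta'_{a_i}(T'_{s_1\cdots s_i}p').
\]
This product formula proves the claim for $u\in\W$. Lemma~\ref{lem:dense} extends it to $\HH$.
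\end{proof}

\begin{claim}\label{cl:rows}
Each row of $\Gamma$ has exactly one nonzero entry, which equals $1$.
\end{claim}
\begin{proof}
We first show that $\ker\tT_s$ is invariant under multiplication by $g$. Let $\tT_sh=0$ and $F=\tT_s(gh)$. Claim~\ref{cl:ell}, applied to the word $vs$, gives $\ell\tT_vF=0$ for all $v$. Hence $\ell\T_wF=0$ for all $w$. As $w$ runs through the suffixes of a left-infinite word $\omega$, the function $\T_wF$ tends uniformly to the constant $F(z(\omega))$. So $F$ vanishes on $\Lambda$, and $F=0$ by Lemma~\ref{lem:uniq}(a).

Next, $g\circ T_y\not\equiv g\circ T_{y'}$ for $y\ne y'$. Otherwise, analytic continuation gives $g(\lambda+b)=g(\lambda)$ on $V$, where $b=b_y-b_{y'}\ne0$. Let $I_+$ and $I_-$ be the disjoint sets of indices at which $b$ is largest and smallest. Let $j\to\pm\infty$ in $g(\lambda+jb)$ and use continuity on $\Delta$. We find that $g(z)$ depends only on the normalized restriction of $z$ to $I_+$, and also only on its normalized restriction to $I_-$. These two restrictions can be chosen independently. So $g$ is constant, a contradiction. By analyticity, there is therefore $\lambda_*\in S$ at which the $m$ values $g(T_y\lambda_*)$ are distinct.

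Suppose that row $s$ has two nonzero entries. Choose a real linear form $\xi$ on $V$ for which the $\xi(b_y)$ are distinct. The entire function $t\mapsto\sum_y\Gamma_{sy}e^{t\xi(b_y)}$ is not a single exponential, so it has a zero $t\in\C$ by Hadamard's factorization theorem. For this $t$, the function $h=e^{t\xi(\lambda)}\in\HH$ satisfies $\tT_sh=0$. Hence $\tT_s(g^jh)=0$ for all $j\ge0$. Evaluating at $\lambda_*$ gives
\[
\sum_y\Gamma_{sy}e^{t\xi(b_y)}g(T_y\lambda_*)^j=0,\qquad j\ge0 .
\]
This Vandermonde system forces row $s$ to vanish, a contradiction. The row sums are $1$, which completes the proof.
\end{proof}

Thus $\tT_s=\T_{\phi(s)}$ for a surjection $\phi:\mathcal Y'\to\mathcal Y$. Relabel $\mathcal Y'$ so that $\phi(1)=1$, and extend $\phi$ to words. Prefixing a long run of the letter $1$ in \eqref{eq:match} gives
\begin{equation}\label{eq:behav}
\beta'(T'_vp')=\beta(T_{\phi(v)}p)\qquad\text{for all words }v .
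\end{equation}

\begin{claim}\label{cl:bij}
The map $\phi$ is injective.
\end{claim}
\begin{proof}
We use Goursat's argument. Let $G$ be the Zariski closure in $\PGL\times\PGL$ of the semigroup of pairs $(M'_v,M_{\phi(v)})$. The Zariski closure of a subsemigroup of a linear algebraic group is a subgroup \cite{bq}. By \textbf{A3}, the second projection of $G$ is onto.

Suppose that $\phi(s)=\phi(s')$ with $s\ne s'$. Then $G$ contains $((D'_s)^{-1}D'_{s'},I)$, which has infinite order. So $\dim G>\dim\PGL$, and the kernel of the first projection is infinite. This kernel is a normal subgroup of the second factor, which is simple. Hence $G\supset\{I\}\times\PGL$.

Apply Lemma~\ref{lem:comp} to $F(\zeta',\zeta)=g'(\zeta')-g(\zeta)$ and $A'\oplus A$. By \eqref{eq:behav}, each polynomial $F_\alpha=g'_\alpha-g_\alpha$ vanishes at all points $(T'_vp',T_{\phi(v)}p)$. It therefore vanishes on the part of the $G$-orbit of $(p',p)$ that lies in the charts. This part contains $(p',\zeta)$ for every $\zeta$. So each $g_\alpha$ is constant, contrary to \textbf{A2}.
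\end{proof}

Hence $\Gamma$ is a permutation matrix. After relabeling, $B'=B$ and $T'_y=T_y$. By \eqref{eq:behav}, $\beta'=\beta$ on $\Lambda$. Lemma~\ref{lem:uniq}(a) and analyticity give $\beta'=\beta$ on $\Delta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Fix $J$ with $\theta\in\Theta_J$. Take $S$ large enough for all sensors in $\Theta_J$, and $r_0$ so small that all policies in $\Theta_J$ are holomorphic and bounded by $J$ on $U$. For $\theta'\in\Theta_J$ with $m$ outputs, define
\[
t(\theta')=|B'-B|+\sup_\Lambda|\beta'-\beta| .
\]
Inverting the sensor over a record amplifies errors exponentially in the length of the record. The key step is to show that an error of size $t$ is already visible in records of length $O(\log\log(1/t))$.

\subsection{Preliminaries to the proof}
We use two facts about plurisubharmonic (psh) functions $v\not\equiv-\infty$ on $U$.\\
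(i) \cite[Thms.~3.2.12--3.2.13]{hormander} A sequence of nonpositive psh functions that does not tend to $-\infty$ locally uniformly has a subsequence converging in $L^1_{\rm loc}$ to a psh function. If $v_i\to v$ in $L^1_{\rm loc}$, then $\limsup_i\sup_Kv_i\le\sup_Kv$ for compact $K$. By the sub-mean inequality, also $\liminf_i\sup_Ov_i\ge\sup_Ov$ for open $O$.\\
(ii) \cite{siu} For $\eta>0$, the points $\lambda$ at which the Lelong number $\lim_{\epsilon\to0}(\sup_{\|\lambda'-\lambda\|<\epsilon}v(\lambda'))/\log\epsilon$ is at least $\eta$ form a proper analytic subset of $U$.

\begin{lemma}\label{lem:two}
There is $\tau\in(0,1)$ such that every bounded holomorphic $u$ on $U$ satisfies
$\sup_{U_0}|u|\le(\sup_\Lambda|u|)^\tau(\sup_U|u|)^{1-\tau}$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the set of psh functions $v\le0$ on $U$ with $\sup_{\overline U_0}v\ge-1$. It is compact by (i). We claim that there is $C_0\ge1$ such that each $v\in\mathcal F$ admits a nonempty word $w$ with
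\begin{equation}\label{eq:zoom}
\sup_{T_wU_0}v>\max\Big\{\sup_{T_w\overline U}v-\tfrac12,\;-C_0\Big\}.
\end{equation}
For fixed $w$ and $C_0$, this condition is open in $v$ by (i). By compactness, it suffices to find $w$ and $C_0$ for each $v$ separately.

By (ii) and Lemma~\ref{lem:uniq}(a), for any $\eta>0$ there is a point $z(\omega)\in\Lambda$ where the Lelong number of $v$ is less than $\eta$. Let $w_k$ be the suffix of $\omega$ of length $k$, and put $s_k=\sup_{T_{w_k}\overline U}v$. The set $T_{w_k}U$ contains the ball of radius $r_0c^k$ about $z(\omega)$, where $c\in(0,1)$ does not depend on $\omega$. If $\eta$ is small enough, it follows that $s_k\ge-k/4$ for large $k$. So $s_{k+1}>s_k-1/2$ for some $k\ge1$. Since $T_{w_{k+1}}\overline U\subset T_{w_k}U_0$, the word $w_k$ satisfies \eqref{eq:zoom} for large $C_0$. This proves the claim.

By \eqref{eq:zoom}, the function $v_1=2(v\circ T_w-\sup_{T_w\overline U}v)$ lies in $\mathcal F$, and $v\circ T_w\ge-C_0+v_1/2$. Iterating $j$ times gives a word $w$ of length at least $j$ and $v_j\in\mathcal F$ with $v\circ T_w\ge-2C_0+2^{-j}v_j$. So $v\ge-2C_0-2^{-j}$ at some point within distance $C\varrho^j$ of $\Lambda$. Upper semicontinuity yields $\sup_\Lambda v\ge-2C_0$.

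For non-constant $u$ with $\sup_U|u|=1$, apply this to $v=\log|u|/|\log\sup_{U_0}|u||$. The lemma follows with $\tau=1/(2C_0)$.
\end{proof}

For small $t$, put $L(t)=2\lceil\tau^{-1}\log\log(1/t)\rceil$. Let $\sigma$ delete the last letter of a left-infinite word. A \textit{probe} of depth $k$ is a function
\[
\Phi(\omega)=\prod_{i=0}^{k-1}\gamma_i(z(\sigma^i\omega)),\qquad\gamma_i\in\{1\}\cup\{\beta_a:a\in\mathcal A\}.
\]
Let $\Phi'$ be the same expression built from $\beta'$ and $z'$. Below, constants may depend on the probe. By contraction,
\begin{equation}\label{eq:holder}
|\Phi(\omega)-\Phi(\tilde\omega)|\le C\varrho^j\quad\text{if $\omega$ and $\tilde\omega$ share their last $j$ letters.}
\end{equation}

\begin{lemma}\label{lem:osc}
Fix a probe of depth $k$, and let $t=t(\theta')\to0$ and $L=L(t)$. Then $\sup|\Phi'-\Phi|=O(t)$. Moreover, $(\Phi'-\Phi)(\omega)-(\Phi'-\Phi)(\tilde\omega)=o(t)$, uniformly over pairs that share their last $L+k$ letters.
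\end{lemma}
\begin{proof}
Expanding the product to first order and using \eqref{eq:holder}, it suffices to treat $\Phi=\beta_a\circ z$ and pairs that share $L$ letters. Put $e=z'-z$, in the coordinates $\lambda$, and $u=\beta'_a-\beta_a$. Then
\[
\Phi'-\Phi=\big[\beta'_a(z+e)-\beta'_a(z)\big]+u(z).
\]
We have $e(\omega y)=f(z(\omega)+e(\omega))-f(z(\omega))+b'_y-b_y$. This gives $\|e\|\le C|B'-B|$, which proves the first assertion. It also gives
\[
\|e(\omega y)-e(\tilde\omega y)\|\le\varrho\|e(\omega)-e(\tilde\omega)\|+Ct\|z(\omega)-z(\tilde\omega)\| .
\]
After $L$ common letters, the values of $e$ thus differ by $O(tL\varrho^L)$. The first two derivatives of $\beta'_a$ are uniformly bounded on $S$, so the values of the bracket also differ by $O(tL\varrho^L)=o(t)$.

For the last term, let $N_j=\max_{|w|=j}\sup_U|u\circ T_w|/(2J)$, so that $N_0\le1$. Lemma~\ref{lem:two}, applied to $u\circ T_w$, gives $N_{j+1}\le t^\tau N_j^{1-\tau}$. Hence $N_j\le t^{1-(1-\tau)^j}$ and $N_{L/2}\le3t$. By Cauchy's estimate, $u\circ T_w$ is $Ct$-Lipschitz on $S$ whenever $|w|=L/2$. The other $L/2$ common letters bring its two arguments within $C\varrho^{L/2}$ of each other. So the values of $u(z)$ differ by $O(t\varrho^{L/2})=o(t)$.
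\end{proof}

\begin{lemma}\label{lem:stab}
There are $\kappa>1$ and $t_0>0$ with the following property. If $\theta'\in\Theta_J$ has $m$ outputs and $0<t=t(\theta')\le t_0$, then $|\PP_{\theta'}(R)-\PP_\theta(R)|\ge\kappa^{-L(t)}t$ for some record $R$ of length at most $2L(t)$.
\end{lemma}
\begin{proof}
Consider records of length $N$ with $x_0=1$. Divide \eqref{eq:record} by $\PP(x_{0:N})\ge P_{\min}^{N+1}$, sum over some actions and apply a row of $B^+$ in each slot. This amplifies differences by at most $\kappa_0^N$ for a constant $\kappa_0>1$. Set $\kappa=\kappa_0^3$.

If the lemma fails, there is a sequence of attackers $\theta'$ with $t\to0$ along which all these combinations with $N\le2L$ differ by $o(t)$, uniformly. Pass to a subsequence with $(B'-B)/t\to\dot B$. Put $E=B^+(B'-B)$ and $\dot E=B^+\dot B$. The rows of $E$ and $\dot E$ sum to zero. We show that $\dot B=0$ and then that $t=o(t)$.

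\noindent\textbf{(a) First-order expansion.} Let $\omega_j$ be the letter of $\omega$ that lies $j$ places before the last one, and let $\omega^{j,s}$ be $\omega$ with this letter replaced by $s$. Define
\[
\mathcal D_E\Phi(\omega)=\sum_{j\ge0}\sum_sE_{\omega_js}\Phi(\omega^{j,s}).
\]
By \eqref{eq:holder} and $E\one=0$, the $j$-th term is $O(|E|\varrho^j)$. We claim that, for each fixed probe,
\begin{equation}\label{eq:lin}
(\Phi'-\Phi)(\omega)+\mathcal D_E\Phi(\omega)=o(t)\qquad\text{uniformly in }\omega .
\end{equation}
Let $k$ be the depth of the probe and $w$ the suffix of $\omega$ of length $N=L+k$. Let $\nu$ and $\nu'$ be the stationary laws of $(y_i)_{i\le0}$ given $x_0=1$ under the two sensors. Using the rows of $B^+$ indexed by $w$, we obtain
\[
\sum_{w'\in\mathcal Y^N}\prod_{j=1}^N(I+E)_{w_jw'_j}\int\Phi'(\tilde\omega w')\,\nu'(d\tilde\omega)-\int\Phi(\tilde\omega w)\,\nu(d\tilde\omega)=o(t).
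\]
Expand the product. The terms with two or more factors $E$ total $O(N^2t^2)$. The terms with one factor total $\mathcal D_E\Phi(\omega)+O(Nt^2+tN\varrho^N)$, by Lemma~\ref{lem:osc} and \eqref{eq:holder}. What remains is
\[
\int(\Phi'-\Phi)(\tilde\omega w)\,\nu'(d\tilde\omega)+\int\Phi(\tilde\omega w)\,(\nu'-\nu)(d\tilde\omega).
\]
The first integral is $(\Phi'-\Phi)(\omega)+o(t)$ by Lemma~\ref{lem:osc}. For the second, couple the two pasts through a common state sequence, so that each letter differs with probability $O(t)$. By \eqref{eq:holder}, this integral is $O(t\varrho^N)$. Since $N\to\infty$ and $N^2t\to0$, we get \eqref{eq:lin}.

\noindent\textbf{(b) A support constraint.} For a finite word $w$, put $p_w=T_wp=z(1^\infty w)$ and $\Xi_wu=\mathcal D_{\dot E}(u\circ z)(1^\infty w)$. We have $|\Xi_wu|\le C\sup_S\|du\|$. So $\Xi_w$ is a distribution on $V$ supported in $S$, and it is bounded on $\HH$. By definition,
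\begin{equation}\label{eq:rec}
\Xi_{wy}u=\Xi_w(u\circ T_y)+\sum_s\dot E_{ys}\,u(T_sp_w).
\end{equation}
Let $u$ be a function \eqref{eq:basic} with word $v$, or let $u=1$ and $v$ be empty. Let $\Phi$ be the probe of depth $|v|$ with the same actions, so that $\Phi(\omega v)=u(z(\omega))$. Fix an action $a$, and let $\Psi(\omega)=\Phi(\omega)\beta_a(z(\sigma^{|v|}\omega))$.

Apply \eqref{eq:lin} to $\Psi-\beta_a(p_w)\Phi$ at $\omega=1^\infty wv$. Replacing a letter of $v$ contributes nothing, because the factor $\beta_a-\beta_a(p_w)$ is then evaluated at $p_w$. We obtain
\[
\big[\beta'_a(z'(1^\infty w))-\beta_a(p_w)\big]u(p_w)+t\,\Xi_w\big((\beta_a-\beta_a(p_w))u\big)=o(t).
\]
By linearity, this holds for each $u\in\W$. So $\Xi_w((\beta_a-\beta_a(p_w))u)=0$ if $u\in\W$ and $u(p_w)=0$. By Lemma~\ref{lem:dense} and $1\in\W$, the same is true for all $u\in\HH$ with $u(p_w)=0$. Hence the distribution $(\beta_a-\beta_a(p_w))^2\,\Xi_w$ annihilates all polynomials in $\zeta$, and it is zero. Therefore
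\begin{equation}\label{eq:supp}
\beta(q)=\beta(p_w)\qquad\text{for all }q\in\operatorname{supp}\Xi_w .
\end{equation}

\noindent\textbf{(c) $\dot E=0$.} Suppose that $q\in\operatorname{supp}\Xi_w$ and $q\ne p_w$. Put $h=f(q)-f(p_w)\ne0$. By \eqref{eq:rec}, $T_yq\in\operatorname{supp}\Xi_{wy}$ unless $h+b_y$ equals some $b_s$. This exception does not occur if $y$ maximizes $\langle h,b_y\rangle$ for a Euclidean inner product on $V$.

Append such letters, updating $w$ and $q$, until $\|q-p_w\|<\min_{s\ne s'}\|b_s-b_{s'}\|$. From then on, the exception does not occur for any letter. By \eqref{eq:supp}, $\beta(T_vq)=\beta(T_vp_w)$ for every word $v$. So $\W$ does not separate $q$ from $p_w$, contrary to Lemma~\ref{lem:dense}.

Thus $\operatorname{supp}\Xi_w\subset\{p_w\}$ for all $w$. Now \eqref{eq:rec} gives $\dot E_{ys}=0$ for $s\ne y$. The rows sum to zero, so $\dot E=0$.

\noindent\textbf{(d) $\dot B=0$.} Fix a row vector $\xi$ with $\xi B=0$, and take $u$ and $v$ as in (b). In successive slots, use the rows of $B^+$ indexed by $1^L$, then $\xi$, then the rows indexed by $v$. For $\theta$ the result is zero. For $\theta'$ it is $\sum_s(\xi B')_s(u(T_sp)+o(1))$, where $\xi B'=\xi(B'-B)=O(t)$. The two results differ by $o(t)$, so $\sum_s(\xi\dot B)_su(T_sp)=0$. Lemma~\ref{lem:dense} gives $\xi\dot B=0$. The columns of $\dot B$ therefore lie in the range of $B$, and $\dot B=B\dot E=0$.

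\noindent\textbf{(e) Conclusion.} We now have $|B'-B|=o(t)$. Applying \eqref{eq:lin} to $\Phi=\beta_a\circ z$ gives $\beta'_a(z'(\omega))-\beta_a(z(\omega))=o(t)$ uniformly. Since $\|z'-z\|\le C|B'-B|$, it follows that $\sup_\Lambda|\beta'-\beta|=o(t)$. Thus $t=o(t)$, a contradiction.
\end{proof}

\subsection{Proof of the theorem}
\noindent\textbf{Counting:} Couple two copies of the system started from arbitrary states and beliefs. The states meet with probability at least $P_{\min}$ at each step. Afterwards we give the copies the same states and observations, so that their beliefs contract, and we couple their actions maximally. The probability that the copies show any different state or action after $j$ steps is then at most $Ce^{-cj}$.

Consider the number of occurrences of a record $R$ of length $k\le k_n$. By the coupling, its mean is $(n-k+1)\PP_\theta(R)+O(1)$, and its Doob martingale has increments bounded by $C(k+1)$. Azuma's inequality gives
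\[
\PP\big(|\widehat\PP(R)-\PP_\theta(R)|>\varepsilon_n\big)\le2\exp(-c\log^3n).
\]
There are $n^{o(1)}$ such records. So, with probability at least $1-n^{-2}$, the true attacker passes the test in Step 2. We work on this event.

\noindent\textbf{Fitting:} We have $\hat\theta\in\Theta_J$ and $|\PP_{\hat\theta}(R)-\PP_\theta(R)|\le2\varepsilon_n$ for all records of length at most $k_n$. Each record probability is continuous on the compact set $\Theta_J$, because it is a uniform limit of its finite-memory approximations. By Theorem~\ref{thm:id}, every such $\hat\theta$ is, after relabeling, in any prescribed neighborhood of $\theta$ once $n$ is large. In particular, $\hat B$ has $m$ outputs, $t=t(\hat\theta)\le t_0$, and $\hat\beta_a\ge c$ on $S$.

If $t>\varepsilon_n$, then $2L(t)\le2L(\varepsilon_n)\le k_n$ for large $n$, and Lemma~\ref{lem:stab} gives $t\le2\varepsilon_n\kappa^{L(\varepsilon_n)}$. In either case $t\le(\log n)^C/\sqrt n$. This proves part 1.

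\noindent\textbf{Filtering:} We first show that, for either attacker, two filters that start from laws on $S$ and receive the same $j$ inputs satisfy
\begin{equation}\label{eq:forget}
W_1(\pi_j,\tilde\pi_j)\le Cr^j .
\end{equation}
The argument is the usual one for contractions with place-dependent probabilities, cf.\ \cite{bdeg}. A filter started from a law is a mixture of filters started from points, so it suffices to consider two starting points.

Let $h_i=\K_{x_{i+1}}\beta_{a_{i+1}}\cdots\K_{x_j}\beta_{a_j}1$. This is a positive combination of products \eqref{eq:basic}. By contraction, $\log h_i$ is Lipschitz on $S$ with a constant independent of the inputs. Given the inputs, the belief is a Markov chain that moves at step $i$ from $\lambda$ to $T_y\lambda$ with probability $B_{x_iy}\beta_{a_i}(T_y\lambda)h_i(T_y\lambda)/h_{i-1}(\lambda)$. The logarithms of these probabilities are uniformly Lipschitz. Under the maximal coupling of letters, two copies at distance $D$ therefore choose the same letters at all later steps with probability at least $e^{-C_1D}$.

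Put $\psi(D)=\min(1,4C_1D)$. Choose $j_0$ with $\varrho^{j_0}\le1/4$ and $4C_1\varrho^{j_0}\operatorname{diam}S\le1/2$. If $\psi(D)<1$, the expected value of $\psi$ after $j_0$ steps is at most $C_1D+C_1D=\psi(D)/2$. If $\psi(D)=1$, it is at most $1-\frac12e^{-C_1\operatorname{diam}S}$. Iterating proves \eqref{eq:forget}.

Now let $j\le k-1$. Both $\pi_{k-j}$ and $\hat\pi_{k-j}$ are supported in $S$. By \eqref{eq:forget}, restarting both filters from $p\in\Lambda$ at time $k-j$ changes them by at most $Cr^j$. Along any word, the true belief then stays in $\Lambda$ and the fitted belief stays within $Ct$ of it. The two unnormalized weights of that word thus have a ratio in $[e^{-Ctj},e^{Ctj}]$. Hence
\[
W_1(\hat\pi_k,\pi_k)\le Ct(j+1)+Cr^j .
\]
Taking $j=\min\{k-1,\lceil\log n/\log(1/r)\rceil\}$ proves part 2. \hfill$\square$

\section{Proofs of Propositions~\ref{prop:generic} and \ref{prop:lower}}\label{app:props}
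\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $G$ be the Zariski closure in $\mathrm{GL}_d(\C)$ of the nonzero scalar multiples of the $M_w$. It is a group, and \textbf{A3} holds if $G=\mathrm{GL}_d(\C)$. It contains $M_1^{-1}M_2=e^H$, where $H$ is real, diagonal, non-scalar and independent of $P$. By \eqref{eq:ep}, a polynomial that vanishes at all powers of $e^H$ vanishes at every $e^{tH}$. So the Lie algebra of $G$ contains $I$ and all $M_1^kHM_1^{-k}$.

Call an invertible $M$ \textit{good} if $I$ and the matrices $M^kHM^{-k}$, $k\ge0$, generate $\mathfrak{gl}_d(\C)$ as a Lie algebra. This condition is Zariski open. It is invariant under scaling $M$ and under conjugating $M$ by a diagonal matrix.

Good matrices exist. In a generic basis, all off-diagonal entries of the non-scalar matrix $H$ are nonzero. Take $M$ diagonal in such a basis, with the ratios of its eigenvalues pairwise distinct. Then the span of the $M^kHM^{-k}$ contains all off-diagonal matrix units, so $M$ is good.

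Positive matrices are Zariski dense, so there is a positive good $M$. Let $\alpha$ be the Perron root of $MD_1^{-1}$, and let $Z$ be the diagonal matrix of its right Perron vector. Then $P=\alpha^{-1}Z^{-1}MD_1^{-1}Z$ is stochastic, and $PD_1=\alpha^{-1}Z^{-1}MZ$ is good. The stochastic matrices $P$ for which $PD_1$ is not good therefore lie in a proper algebraic subset, which has measure zero.

If $d=2$, both off-diagonal entries of $M_1HM_1^{-1}=PHP^{-1}$ are nonzero. Brackets with $H$ produce both off-diagonal matrix units, so $M_1$ is good.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $i$ maximize $B_{i1}/B_{i2}$, and put $\chi(z)=z_i$. Then $\chi(T_1z)-\chi(T_2z)\ge c$ on $\Delta$. Given $z_{k-1}$ and the inputs, each value of $y_k$ has probability at least $c$. So the variance of $\chi$ under $\pi_k$ is at least $c$, for every input and every $k\ge1$.

Fix actions $a\ne a'$. Obtain $\beta^\eta$ from $\beta$ by multiplying $\beta_a$ by $e^{\eta\chi}$ and renormalizing. Let $\theta_n=(B,\beta^\eta)$ with $\eta=c_1/\sqrt n$. The two attackers have the same belief process. Hence the relative entropy between their trajectory laws is at most $Cn\eta^2$, and for small $c_1$ the total variation distance is at most $1/2$.

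Fix an input of length $k$ except for its last action. Let $\pi^a,\pi^{a'}$ be the filters of $\theta$ for the two last actions, and $\pi^a_\eta,\pi^{a'}_\eta$ those of $\theta_n$. Let $D$ be the larger of $W_1(\pi^a,\pi^a_\eta)$ and $W_1(\pi^{a'},\pi^{a'}_\eta)$. With $h=\beta_a/\beta_{a'}$, we have $\pi^a\propto h\,\pi^{a'}$ and $\pi^a_\eta\propto he^{\eta\chi}\pi^{a'}_\eta$. Since $h$ is positive and Lipschitz on $S$,
\[
\pi^a_\eta\chi=\frac{\pi^a(\chi e^{\eta\chi})}{\pi^a(e^{\eta\chi})}+O(D)=\pi^a\chi+\eta\operatorname{Var}_{\pi^a}(\chi)+O(\eta^2+D).
\]
Also $|\pi^a_\eta\chi-\pi^a\chi|\le D$. Therefore $D\ge c\eta$ for large $n$. No learned filter can have error less than $D/2$ on both inputs for both attackers. By the total variation bound, it fails with probability at least $1/4$ under one of them.
\end{proof}

\end{document}
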